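# Optimal value estimation beyond synchronous sampling: Rank replaces the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of optimal values in a discounted Markov decision process with $S$ states, $A$ actions and effective horizon $H$, given a generative model and no condition on action gaps. If the transition matrix has rank at most $d$, we show that the minimax cost of estimating the optimal value of a given state to small error $\varepsilon$ is $dAH^3/\varepsilon^2$, up to logarithmic factors. The rewards are arbitrary, and no features or function class are supplied. By contrast, sampling all state-action pairs equally costs order $SH^3/\varepsilon^2$ even at rank two. We also address the conjecture of Khamaru, Xia, Wainwright and Jordan that their instance-dependent bound for the optimal $Q$-function holds without a gap condition. The conjecture is false, and no adaptive sampling rule repairs it in general. However, a multilevel sampler attains the conjectured bound whenever $S$ exceeds $dH^3$ by logarithmic factors.

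## 1 Introduction

A simulator lets its user decide where to collect data. The theory of reinforcement learning rarely uses this freedom, because sampling every state-action pair equally often is minimax optimal over all tabular problems [AMK13]. The same synchronous design underlies the instance-dependent theory, which asks which individual problems are easier than the worst case.

Khamaru, Xia, Wainwright and Jordan [KXWJ21] proposed an answer in the form of a variance functional. They proved that it bounds the local minimax risk from below, and that variance-reduced $Q$-learning attains it under an action-gap or Lipschitz condition. They conjectured that these conditions can be dropped. Later refinements assume local linearity [MKW+22] or treat policy evaluation [BM24].

The obstacle is the upward bias of a maximum of noisy estimates. Noise at different states averages out along a trajectory, but bias does not. We show that this bias defeats every synchronous estimator. We then show that under unequal sampling its cost is governed by the rank of the dynamics, in place of the number of states.

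### 1.1 Some background

Consider a Markov decision process (MDP) with $S$ states, $A$ actions and $D=SA$ pairs $z=(x,a)$. The discount is $\gamma\in[1/2,1)$, and $H=(1-\gamma)^{-1}$. The kernel $P$ is a $D\times S$ stochastic matrix with rows $P_z$, and $r$ is the mean reward. The optimal values satisfy
$$Q^\star(z)=r(z)+\gamma P_zV^\star,\qquad V^\star(x)=\max_aQ^\star(x,a).$$
A sample at $z$ consists of a reward $R$ with mean $r(z)$ and an independent next state $Y\sim P_z$. A *synchronous* estimator draws $N$ independent samples at each pair. An *adaptive* estimator chooses each pair using the past.

Let $\phi(z)^2=\operatorname{Var}(R+\gamma V^\star(Y))$. For a policy $\pi$, let $P^\pi$ be the induced chain on pairs, and put $U^\pi=(I-\gamma P^\pi)^{-1}$. The functional of [KXWJ21] is
$$\nu^\star=\max_{\pi\text{ optimal}}\ \max_z\Big(\sum_{z'}U^\pi(z,z')^2\phi(z')^2\Big)^{1/2}\ \ge\ \|\phi\|_\infty .$$
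Their conjecture is that, on every MDP and for $N\gtrsim H^3$, variance-reduced $Q$-learning satisfies with high probability
$$\|\widehat Q-Q^\star\|_\infty\lesssim \frac{\nu^\star}{\sqrt N}+\frac{H\|Q^\star\|_{\rm span}}{N}.\tag{1}$$
Here $\lesssim$ hides logarithmic factors, and the span is the largest entry minus the smallest.

### 1.2 Contributions of this paper

**A sharp minimax rate.** Our main result, Theorem 3, concerns MDPs of rank at most $d$. It shows that the leading term in the sample complexity of estimating $V^\star(x_0)$ is $dAH^3/\varepsilon^2$, up to logarithms. The estimator obtains this rate without estimating most of the $SA$ rewards to accuracy $\varepsilon$.

**Instance optimality without a gap.** Theorem 1 shows that every synchronous estimator can miss (1) by a factor of nearly $H$, even at rank two. Theorem 2 shows that at high rank the same is true of every adaptive estimator. Theorem 4 gives an adaptive estimator that attains (1) on every MDP with $S\gtrsim dH^3$, from the conjectured sample size onward.

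**Earlier work.** Our upper bounds use randomized multilevel Monte Carlo [Gil08, RG15], which Giles and Goda [GG19] applied to averages of maxima. The closest work we know is by Pla et al. [PRAP26]. They apply this method, without a gap assumption, to MDPs with exogenous contexts, where the decomposition of the state is given. They estimate the Bellman operator uniformly over continuation vectors. For a general rank-$d$ kernel, that route pays one factor of $d$ to cover the rows and another for uniformity. Section 5 makes these two costs add, using a two-player scheme in the tradition of [GK95, NO22].

Other bounds free of $S$ use known transition densities [Rus97], known features [YW19], a supplied model class [AKKS20], or a higher power of $1/\varepsilon$ [BJKK23, MRZ25]. Kong, Valiant and Brunskill [KVB20] showed that optimal values can be cheaper to learn than policies in linear contextual bandits.

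Theorem 1 uses the moment-matching method of [LNS99, CL11]. Theorem 2 draws on codes of large dual distance, as in [BHR05], and on recursive hard distributions, as in [AKO10].

**Notation.** The letters $c,C$ denote positive universal constants that may change. Each upper bound has a logarithmic factor $\iota$. An event is *overwhelming* if it fails with probability at most $e^{-C'\iota}$, where $C'$ can be made as large as desired by enlarging the other constants. Our union bounds involve $e^{O(\iota)}$ events. Given $m\ge C\iota$ independent samples of variance at most $\sigma^2$, the median-of-means estimate has error at most $C\sigma\sqrt{\iota/m}$ with overwhelming probability [LM19].

## 2 Main results

We state the lower bounds first, since they show which restrictions the upper bounds need.

### 2.1 Lower bounds

#### 2.1.1 Synchronous sampling

**Example 1 (Many near-ties at rank two).** There are $n=S-2$ live states, a start state $x_0$, and an absorbing state. The reward is $0$ at the absorbing state and $1$ elsewhere. From a non-absorbing state, the process either survives and moves to a uniformly random live state, or is absorbed.

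At a live state $x$, the two actions survive with probabilities $\gamma+\theta_x$ and $\gamma$, where $|\theta_x|\le 1/(2H)$. At $x_0$, both actions survive with probability $\gamma$. Averaging the Bellman equation over the live states gives
$$V^\star(x_0)=1+\frac{\gamma^2}{1-\gamma(\gamma+\bar\theta)},\qquad \bar\theta=\frac1n\sum_x(\theta_x)_+ .\tag{2}$$
Live values differ by at most $1$, and absorption has probability at most $2/H$. Hence $\phi^2\le CH$, with $\phi=0$ at the absorbing state. After one step, each live state has probability at most $1/n$. Therefore $\nu^\star\le C\sqrt H\,(1+H/\sqrt S)$.

**Theorem 1.** *Let $S\ge C$ and $N\ge H\log S$. For every synchronous estimator $\widehat V$, there is an MDP in Example 1 on which*
$$|\widehat V-V^\star(x_0)|\ge \frac{cH^{3/2}}{\sqrt N\,\log S}$$
*with probability at least $1/3$.*

For $S\asymp H^2$ and $N\ge H^3$, the bound (1) predicts error $\sqrt{H/N}$. The conjecture is therefore false.

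#### 2.1.2 Adaptive sampling

**Theorem 2.** *For each $\xi\in(0,1)$ there are constants $A$ and $H_0$ such that the following holds for all $H\ge H_0$ and all integers $B,N\ge1$. There is a family of MDPs with $A$ actions, a common kernel and unit-variance Gaussian rewards, satisfying*
$$S\le BH^{2+\xi},\qquad \operatorname{rank}(P)\le S/B,\qquad \nu^\star\le\log H,\qquad \|Q^\star\|_{\rm span}\le2 .$$
*Every adaptive estimator with at most $2ND$ samples, even one that knows $P$, satisfies*
$$|\widehat V-V^\star(x_0)|\ge \frac{H^{1-\xi}}{\sqrt{BN}}$$
*with probability at least $1/3$ on some member of the family. Here $x_0$ is a fixed state.*

Taking $B=1$ shows that no estimator comes within a factor $H^{1-\xi}$, or $S^{1/2-\xi}$, of (1) on all MDPs, for any fixed $\xi>0$.

### 2.2 Upper bounds

#### 2.2.1 The optimal value at one state

**Theorem 3.** *Consider the MDPs with rewards in $[0,1]$ and $\operatorname{rank}(P)\le d$, where $d\le S$ is given.*

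*(a) Let $\varepsilon\le S^{-1/2}$ and $\iota=\log(8DH/(\varepsilon\delta))$. There is an adaptive estimator that returns $V^\star(x_0)$ within $\varepsilon$, with probability at least $1-\delta$, using at most*
$$C\iota^6\,\frac{dAH^3}{\varepsilon^2}+C\iota\,\frac{S^{3/2}AH^3}{\varepsilon}$$
*samples.*

*(b) Let $d\ge4$, $A\ge2$, $H\ge2\log_2d$ and $\varepsilon\le1/48$. Every adaptive estimator with accuracy $\varepsilon$ and confidence $2/3$ on this class needs at least $c\,dAH^3/\varepsilon^2$ samples.*

The two parts match up to logarithms once $\varepsilon\le dS^{-3/2}$. In Example 1, unequal sampling thus saves a factor of nearly $S$, although the family is symmetric in its live states. The estimator in part (a) is not computationally efficient.

#### 2.2.2 The whole $Q$-function

The next result needs less than low rank. Define the pushforward coefficient, as in [XJ21], by
$$d_{\rm eff}=\sum_y\max_zP_z(y).$$
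It satisfies
$$d_{\rm eff}\le\operatorname{rank}(P).\tag{3}$$
Indeed, choose a basis of rows with maximal volume [AK08]. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Every row is therefore dominated entrywise by their sum.

**Theorem 4.** *Suppose the rewards have finite variance. Let $\iota=\log(8ND/\delta)$ and*
$$\zeta=C\iota^8H^{3/2}\Big(\sqrt{\frac{d_{\rm eff}}{SN}}+\frac1N\Big).$$
*There is an adaptive estimator that uses at most $2ND$ samples, runs in time nearly linear in $ND$, and does not know $d_{\rm eff}$. If $\zeta\le1$, then with probability at least $1-\delta$,*
$$\|\widehat Q-\widehat Q_{\rm or}\|_\infty\le\zeta\|\phi\|_\infty+\|Q^\star\|_{\rm span}/N^2 .$$
*Here $\widehat Q_{\rm or}(z)=N^{-1}\sum_{i\le N}(R_i+\gamma V^\star(Y_i))$ is the oracle average formed from the estimator's last $N$ samples at $z$, which are i.i.d.*

**Comparing the upper and lower bounds.** Suppose that $S\gtrsim H^3d_{\rm eff}$ and $N\gtrsim H^3$. Then $\zeta\le N^{-1/2}$. For deterministic or Gaussian rewards, Bernstein's inequality for $\widehat Q_{\rm or}$ gives
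$$\|\widehat Q-Q^\star\|_\infty\le C\nu^\star\sqrt{\frac{\log(2D/\delta)}N}+C\|Q^\star\|_{\rm span}\frac{\log(2D/\delta)}N .$$
This is (1), with no condition on ties. Conversely, Theorem 2 shows that the exponent $3$ in $S\gtrsim H^3d_{\rm eff}$ cannot be replaced by any number below $2$.

## 3 Proof of Theorem 1

Let $k=\lceil\log_4(16n)\rceil$, so that $k\le\log S$ for large $S$. Put $s^2=\gamma(1-\gamma)$ and $\Delta=s/(5\sqrt{kN})$. For uniform signs $e_1,\dots,e_{2k}$, write $\Sigma=\sum_ie_i$ and $\chi=\prod_ie_i$.

Define two priors under which the $\theta_x$ are i.i.d. copies of $\Delta\Sigma$, with the signs reweighted by the density $1+\chi$ or $1-\chi$. Since $N\ge kH$, we have $|\theta_x|\le1/(2H)$.

**The values are separated.** For even $t$, the average of $e_1e_2|t+e_1+e_2|$ is $\mathbf 1\{t=0\}$. Since also $\mathbb E\chi\Sigma=0$, the two prior means of $\bar\theta$ differ by
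$$\Delta\big|\mathbb E\,\chi|\Sigma|\big|=\Delta\binom{2k-2}{k-1}4^{-(k-1)}\ge\frac{\Delta}{2\sqrt k}.$$
Under either prior, $\operatorname{Var}(\bar\theta)\le4k\Delta^2/n$. For large $n$, Chebyshev's inequality puts $\bar\theta$ within $\Delta/(8\sqrt k)$ of its mean with probability at least $15/16$. The function (2) has slope at least $H^2/32$. The typical values of $V^\star(x_0)$ under the two priors are therefore separated by $cH^2\Delta/\sqrt k\ge cH^{3/2}/(k\sqrt N)$.

**The data are indistinguishable.** Only the survival indicators of the first action carry information. Let $L_\theta$ be their likelihood ratio at one state, relative to $\theta=0$. Then $\mathbb E_0L_\theta L_{\theta'}=(1+\theta\theta'/s^2)^N$. Moreover, $\mathbb E\chi\Sigma^j=0$ for $j<2k$. By Cauchy–Schwarz, the squared total variation distance between the two mixtures at one state is at most
$$\sum_{j\ge2k}\binom Nj\Big(\frac\Delta s\Big)^{2j}(\mathbb E\chi\Sigma^j)^2\le\sum_{j\ge2k}\Big(\frac{4ek^2N\Delta^2}{js^2}\Big)^j\le\sum_{j\ge2k}4^{-j}.$$
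Over all $n$ states, the distance is at most $2n4^{-k}\le1/8$.

Threshold an estimator midway between the two typical ranges. The probabilities that it errs by half the separation, under the two priors, sum to at least $1-1/8-2/16$. One of them exceeds $1/3$. ∎

## 4 Proof of Theorem 2

### 4.1 The construction

Fix a multiple of ten $b\ge200^{4/\xi}$, and put $k=b/10$. We have $\sum_{i\le k}\binom bi\le2^{0.47b}$. By a union bound, some $(b/2)\times b$ binary matrix has every $k$ columns linearly independent. Let $\mathcal G$ be its row space. A uniform element of any coset of $\mathcal G$ is then uniform on every $k$ coordinates. Since $2^{0.47b}|\mathcal G|<2^b$, some word $w^0$ has Hamming distance $\Delta b$ from $\mathcal G$ with $\Delta\ge1/10$.

Take a tree of height $h=\lceil2\log_bH\rceil$ in which each internal node has $2b$ children, labelled $(i,j)\in[b]\times\{0,1\}$. It has $n=(2b)^h$ leaves. The actions are the words $g\in\mathcal G$. At an internal node, action $g$ moves to child $(i,g_i)$ with $i$ uniform. At a leaf, every action moves to the root.

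A node at depth $i$ is represented by $B(2b)^{h-i}$ identical states, and each move selects a uniformly random copy. Thus $S=(h+1)Bn$, which is at most $BH^{2+\xi}$ for large $H$. The rank is at most the number of nodes, and so at most $2n\le S/B$. Let $x_0$ be a copy of the root.

Each node has a type in $\{0,1\}$, generated downward from the root. A node of type $1$ draws a uniform word $w\in\mathcal G$, and a node of type $0$ draws a uniform $w\in w^0+\mathcal G$. Its child $(i,j)$ receives type $\mathbf 1\{w_i=j\}$. Mean rewards equal $\vartheta$ at leaves of type $1$ and zero elsewhere, where
$$\vartheta=\frac{k^h}{8\sqrt{nT}},\qquad T=2ND.$$

**Values.** The best action minimizes the fraction of type-$0$ children that it reaches. This minimum is $0$ at a node of type $1$, and $\Delta$ at a node of type $0$. By induction, a node of height $j$ and type $t$ has value
$$\gamma^j\big[\gamma V^\star(x_0)+\vartheta\big(1-(1-t)\Delta^j\big)\big].$$
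Hence $V^\star(x_0)$ depends only on the root type. Its two possible values differ by
$$\frac{\gamma^h\Delta^h\vartheta}{1-\gamma^{h+1}}\ge\frac{\gamma^hH\,200^{-h}}{8(h+1)^{3/2}\sqrt{2ABN}}\ge\frac{2H^{1-\xi}}{\sqrt{BN}}\tag{4}$$
for large $H$, because $200^h\le200H^{\xi/2}$. All entries of $Q^\star$ lie between $\gamma^{h+1}V^\star(x_0)$ and $V^\star(x_0)+\vartheta$, so the span is at most $2\vartheta\le2$.

**The functional.** We have $\phi^2\le1+\vartheta^2\le2$. Under any policy, the root is entered within $h+1$ steps. From then on, every state has probability at most $b^{-h}\le H^{-2}$, so the law of the current pair has Euclidean norm at most $1/H$. Summing over time gives $\nu^\star\le\sqrt2\,(h+2)\le\log H$ for large $H$.

### 4.2 The root type is hidden

Below a node of height $j$, the joint law of the types of fewer than $k^j$ leaves does not depend on that node's type. This is vacuous for $j=0$. For the inductive step, fewer than $k$ children have $k^{j-1}$ or more of these leaves below them. Only the types of those children affect the law, and they are determined by fewer than $k$ coordinates of $w$.

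We now pass to noisy adaptive observations. For each leaf $v$, let $\sigma_v=\pm1$ encode its type. Let $T_v$ count the samples at all its copies and actions. Define $\ell_v=\sum(\vartheta R-\vartheta^2/2)$, summed over those samples, and $m_v=\tanh(\ell_v/2)$. Given the types, the transcript has density
$$f\cdot\prod_v(1+m_v\sigma_v),$$
where $f$ does not depend on the types.

Augment the transcript with a random set $\mathcal L$ of leaves. If $\sigma_v=\operatorname{sign}(m_v)$, include $v$ independently with probability $2|m_v|/(1+|m_v|)$. Otherwise exclude it. The augmented density is
$$f\cdot\prod_{v\notin\mathcal L}(1-|m_v|)\prod_{v\in\mathcal L}2|m_v|\,\mathbf 1\{\sigma_v=\operatorname{sign}(m_v)\}.$$
It depends on the types only within $\mathcal L$. The two mixtures, one for each root type, therefore agree on the event $|\mathcal L|<k^h$.

By Wald's identity for second moments, $\mathbb E|\ell_v|\le\vartheta\sqrt{\mathbb ET_v}+\vartheta^2\mathbb ET_v/2$. Since $2|m_v|\le|\ell_v|$, the total variation distance is at most
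$$k^{-h}\,\mathbb E|\mathcal L|\le k^{-h}\big(\vartheta\sqrt{nT}+\vartheta^2T/2\big)\le1/6 .$$
Every test of the root type thus errs with probability at least $5/12$ under one of the mixtures. Together with (4), this proves the theorem. ∎

## 5 Proof of Theorem 3

For part (a), it suffices to reach error $15\varepsilon$ and then rescale. We reduce to a known kernel, construct a cheap estimate of the maximum at one state, and use it to test whether the value exceeds a threshold. Throughout, put
$$\lambda=\varepsilon/H^2,\qquad\beta=\varepsilon/H.$$

### 5.1 Reduction to a known kernel

We recenter at a pilot estimate, as in variance-reduced value iteration [SWW+18].

**Lemma 1.** *From $C\iota\sqrt SH^3/\varepsilon$ samples per pair, one can compute a vector $\bar V$, a stochastic matrix $\widetilde P$ of rank at most $d$, and numbers $v(z)$, such that the following hold with overwhelming probability. Let*
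$$\theta(x,a)=r(x,a)+\gamma P_{x,a}\bar V-\bar V(x),$$
*and let $W$ be the optimal value of the MDP $(\widetilde P,\theta)$.*

*(a) $\|\bar V+W-V^\star\|_\infty\le\varepsilon$ and $\|W\|_\infty\le2\sqrt H$.*

*(b) $H\le v(z)\le10H^2$. A fresh sample at $z$ gives an unbiased estimate $R+\gamma\bar V(Y)-\bar V(x)$ of $\theta(z)$, with variance at most $v(z)$.*

*(c) The MDPs $(\widetilde P,\theta\pm\lambda v)$ have the same optimal policies as $(\widetilde P,\theta)$. Their optimal values $W^\pm$ are within $9\varepsilon$ of $W$.*

The proof is in Appendix A.1. We condition on the pilot, and it remains to estimate $W(x_0)$.

Append to $\widetilde P$ a row $z_0$ equal to the point mass at $x_0$. From now on, $z$ ranges over all $D+1$ rows. Put $p(y)=\max_z\widetilde P_z(y)$ and $d'=\sum_yp(y)$. By (3), $d'\le d+1$.

Let $\mathcal V$ be a $\beta$-net, in the sup norm, of the ball of radius $11\sqrt H$ in the column space of $\widetilde P$. A volume argument gives $\log|\mathcal V|\le Cd\iota$. For $u\in\mathcal V$, define
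$$g^+(y;u)=\max_a\,(\theta+\lambda v+\gamma u)(y,a).$$

### 5.2 Probing a state

For a pair $z$, let $L_z$ be the least integer with $2^{L_z}\ge4/(\lambda^2v(z))$. Put $L=\max_zL_z$. Then $L_z\ge1$ and $2^L\le8H^3/\varepsilon^2$.

For each $0\le\ell\le L_z$, take a median-of-means estimate of $\theta(z)$ from $C\iota2^\ell$ samples and subtract its error bound. Taking running maxima gives a nondecreasing sequence $\theta_\ell(z)$ which, with overwhelming probability, satisfies
$$\theta(z)-\sqrt{v(z)2^{-\ell}}\le\theta_\ell(z)\le\theta(z),\qquad 0\le\ell\le L_z.\tag{5}$$
For $\ell>L_z$, set $\theta_\ell(z)=\theta_{L_z}(z)$. We call this array a *table*. Only the entries that are consulted are ever sampled.

A *probe* of state $y$ draws $J\in\{0,\dots,L\}$ with $\mathbb P(J\ge\ell)=2^{-\ell}$. It returns the function
$$\widehat g(y;u)=g_0+\sum_{\ell=1}^J2^\ell(g_\ell-g_{\ell-1}),\qquad g_\ell=\max_a(\theta_\ell+\gamma u)(y,a).$$
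Its cost is at most $CA\iota2^J$ samples, which has mean at most $CA\iota^2$.

**Lemma 2.** *Fix a table satisfying (5), a state $y$ and a vector $u$. Expectations below are over $J$.*

*(a) For $0<\eta\le\lambda/(4L^2)$, we have $\mathbb Ee^{\eta\widehat g(y;u)}\le e^{\eta g^+(y;u)}$.*

*(b) For each action $a$, there is a random variable $\check g\le\widehat g(y;u)$ such that*
$$0\le(\theta+\gamma u)(y,a)-\mathbb E\check g\le\tfrac12\lambda v(y,a),\qquad\operatorname{Var}\check g\le2L^2v(y,a),\qquad|\check g-\mathbb E\check g|\le4L/\lambda .$$

The proof is in Appendix A.2. Each bound involves the variance of only one action. This is what allows Lemma 1(c) to give the sharp power of $H$.

### 5.3 The test

Fix a threshold $t$, and let $\mathcal V_t=\{u\in\mathcal V:u(z_0)\le t\}$. Set
$$\eta=\frac{\lambda}{CL^2},\qquad K=\Big\lceil \frac{Cd\iota}{\eta\beta}\Big\rceil,\qquad\delta_0=e^{-C'\iota}.$$
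A probe of $y$ defines, for every row $z$ and candidate $u$, the score
$$X(z,y,u)=\eta\big(\widehat g(y;u)-u(z)-3\beta\big).$$

We maintain weights $\omega(u)$ on $\mathcal V_t$ and $\Lambda(z)$ on rows, all initially $1$. Write $Z$ and $M$ for their respective sums, and $\bar\omega,\bar\Lambda$ for the normalized weights at the start of a round. Each of the $K$ rounds uses one fresh table and performs two steps.

1. Draw $z\sim\bar\Lambda$ and $y\sim\widetilde P_z$, and probe $y$. Multiply every $\omega(u)$ by $e^{-X(z,y,u)}$.
2. Independently draw $y\sim p/d'$, and probe $y$. Multiply every $\Lambda(z)$ by
$$1+\frac{\widetilde P_z(y)}{p(y)}\Big(1-\sum_u\bar\omega(u)e^{-X(z,y,u)}\Big).\tag{6}$$

Answer *low* if $Z_K\ge\delta_0$, and *high* otherwise. If $\mathcal V_t$ is empty, answer *high*.

The first step penalizes candidates that violate a Bellman inequality. The second finds the rows on which the surviving candidates do so.

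**Lemma 3.** *With overwhelming probability, the test answers low if $W(x_0)\le t-10\varepsilon$, and high if $W(x_0)\ge t+13\varepsilon$.*

*Proof.* Imagine that all tables are drawn in advance. Condition on them, and assume that they satisfy (5). The remaining randomness consists of the rows, states and levels.

Fix an optimal policy $\pi$ of $(\widetilde P,\theta)$, and write $y^\pi=(y,\pi(y))$. Define $\check X\le X$ by replacing $\widehat g$ with the variable $\check g$ for the action $\pi(y)$. The Bellman equation gives $|\theta(y^\pi)|\le4\sqrt H$. We also have $\|u\|_\infty\le11\sqrt H$, $\lambda v\le10$ and $v\ge H$. Hence Lemma 2(b) yields
$$|\check X|\le\eta(4L/\lambda+C\sqrt H),\qquad\mathbb E\check X^2\le C\eta^2L^2v(y^\pi).$$
When the constant in $\eta$ is large, it follows that $|\check X|\le1/4$ and
$$\mathbb E[\check X-6\check X^2]\ge\eta\big[(\theta-\lambda v+\gamma u)(y^\pi)-u(z)-3\beta\big].\tag{7}$$
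In particular $X\ge-1/4$, so the factors (6) are positive.

*The low case.* Choose $u^\circ\in\mathcal V$ within $\beta$ of $\widetilde PW^+$. Then $u^\circ(z_0)\le W(x_0)+10\varepsilon\le t$, so $u^\circ\in\mathcal V_t$. The Bellman equation for $W^+$ gives $\|g^+(\cdot\,;u^\circ)-W^+\|_\infty\le\beta$.

Consequently, for any row $z$ and $y\sim\widetilde P_z$, the variable $g^+(y;u^\circ)-u^\circ(z)$ has mean at most $2\beta$ and magnitude at most $C\sqrt H$. Lemma 2(a) and Hoeffding's lemma give
$$\mathbb Ee^{X(z,y,u^\circ)}\le\exp(-\eta\beta+C\eta^2H)\le1,$$
where we used $\beta=\lambda H$. Thus $1/\omega(u^\circ)$ is a supermartingale. By Markov's inequality, $Z_K\ge\omega_K(u^\circ)\ge\delta_0$ with probability at least $1-\delta_0$.

*The high case.* We first relate the two total weights. In round $k$, define the predictable quantity
$$\Gamma_k=\sum_{z,y,u}\bar\Lambda(z)\widetilde P_z(y)\bar\omega(u)\big(1-\mathbb Ee^{-X(z,y,u)}\big).$$
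Both steps of the round use the same table. Conditionally on the past, we therefore have
$$\mathbb E[Z_k/Z_{k-1}]=1-\Gamma_k,\qquad\mathbb E[M_k/M_{k-1}]=1+\Gamma_k/d'.$$
So $Z_k\exp(\sum_{j\le k}\Gamma_j)$ and $M_k\exp(-\sum_{j\le k}\Gamma_j/d')$ are supermartingales. Apply Markov's inequality to both and eliminate the sum. With probability at least $1-2\delta_0$,
$$Z_K\le\frac{|\mathcal V|}{\delta_0}\Big(\frac{D+1}{\delta_0M_K}\Big)^{d'}.\tag{8}$$

It remains to show that $M_K$ is large. Consider the chain on rows that starts at $z_0$ and moves from $z$ to $y^\pi$, with $y\sim\widetilde P_z$. Let $\mu$ be its discounted occupancy measure, normalized to total mass one. For every $u\in\mathcal V_t$, telescoping and Lemma 1(c) give
$$\sum_{z,y}\mu(z)\widetilde P_z(y)\big[(\theta-\lambda v+\gamma u)(y^\pi)-u(z)\big]=\frac{W^-(x_0)-u(z_0)}H\ge4\beta.\tag{9}$$

Let $\Pi_k=\prod_z\Lambda_k(z)^{-\mu(z)}$, so that $\Pi_k\ge1/M_k$. The function $\psi(s)=1/(2-e^{-s})$ is decreasing on $[-1/4,\infty)$, and $\psi(s)\le1-s+6s^2$ for $|s|\le1/4$. The factor (6) is a convex combination of $1$ and the numbers $2-e^{-X(z,y,u)}$. The arithmetic-geometric mean inequality and convexity of the reciprocal give
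$$\frac{\Pi_k}{\Pi_{k-1}}\le1+\sum_{z,u}\mu(z)\frac{\widetilde P_z(y)}{p(y)}\bar\omega(u)\big(\psi(\check X(z,y,u))-1\big).$$
Take expectations over $y\sim p/d'$ and the level, and use (7) and (9). We obtain
$$\mathbb E[\Pi_k/\Pi_{k-1}]\le1-\eta\beta/d'.$$
Hence $M_K\ge\delta_0e^{K\eta\beta/d'}$ with probability at least $1-\delta_0$. Substituting into (8),
$$\log Z_K\le\log\frac{|\mathcal V|}{\delta_0}+d'\log\frac{D+1}{\delta_0^2}-K\eta\beta<\log\delta_0,$$
provided the constant in $K$ is large. ∎

### 5.4 Completing the proof

**Part (a).** Bisect $[-2\sqrt H,2\sqrt H]$, using the test, until the interval has length at most $\varepsilon$. This takes $O(\iota)$ tests. By Lemma 3, it locates $W(x_0)$ within $14\varepsilon$. Adding $\bar V(x_0)$ gives error at most $15\varepsilon$.

There are $O(\iota K)=O(\iota^4dH^3/\varepsilon^2)$ probes. Their cost bounds $CA\iota2^J$ are independent, have mean at most $CA\iota^2$, and never exceed $CA\iota H^3/\varepsilon^2$. By Bernstein's inequality, their sum is at most $C\iota^6dAH^3/\varepsilon^2$ with overwhelming probability. The estimator aborts if this budget would be exceeded or if a step is undefined. Adding the pilot cost proves (a).

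**Part (b).** We use the gadget of [AMK13]. Take a binary tree with $n$ leaves, where $n$ is the largest power of two with $2n\le d$. Its root is $x_0$. At internal nodes, the actions choose a child and give no reward. Every action at a leaf gives reward $1$ and stays there with probability $\gamma$. Otherwise it moves to an absorbing state with reward $0$. All remaining states lead to the absorbing state, so the rank is at most $d$.

Raise the staying probability of any one of the $nA$ leaf pairs by $\Delta=48\varepsilon/H^2\le1/(2H)$. That leaf's value increases by at least $H^2\Delta/8$. Since $\gamma^{\log_2n}\ge1/2$, the value $V^\star(x_0)$ increases by at least $3\varepsilon$.

Each sample of that pair contributes Kullback–Leibler divergence at most $4H\Delta^2$. By the chain rule and Pinsker's inequality, the estimator must sample it at least $cH^3/\varepsilon^2$ times in expectation on the unperturbed MDP. Summing over the $nA\ge dA/4$ pairs proves (b). ∎

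## 6 Proof of Theorem 4

The estimator is phased value iteration [KS99] with a multilevel backup.

### 6.1 The procedure

Draw $\lfloor N/2\rfloor$ pilot samples per pair, with empirical kernel $\widehat P$. Put $p(y)=2\max_z\widehat P_z(y)+C\iota/N$, and define
$$\kappa=\min\Big\{1,\frac{\|p\|_1}S\Big\},\qquad w(y)=1+\frac{Sp(y)}{\|p\|_1},\qquad q_\ell(y)=\min\{1,2^{-\ell}w(y)\}.$$
Let $L=\lfloor\log_2(1/\kappa)\rfloor$. We always have $\sum_yw(y)=2S$ and $\kappa\ge\max\{1/S,1/N\}$. By Bernstein's inequality, with overwhelming probability,
$$P_z(y)\le\kappa w(y)\ \text{ for all }z,y,\qquad\kappa\le C(d_{\rm eff}/S+\iota/N).\tag{10}$$

Given a vector $V$, let $g(y)=\max_a(r+\gamma PV)(y,a)$. For $0\le\ell\le L$, let $g_\ell(y)$ be the same maximum with each mean replaced by a median-of-means estimate from $m2^\ell$ fresh samples. Draw independent coins $I_\ell(y)$ with means $q_\ell(y)$. The *backup* of $V$ is
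$$V'=g_0+\sum_{\ell=1}^L\frac{I_\ell}{q_\ell}(g_\ell-g_{\ell-1}).$$
Only the estimates that appear with a nonzero coefficient are sampled.

**Lemma 4.** *Assume (10) and $m\ge C\iota$. Suppose that $\operatorname{Var}(R+\gamma V(Y))\le\tau^2$ at every pair, and put $\alpha=C\iota^{5/2}/\sqrt m$. With overwhelming probability, the backup uses at most $CDm\iota^2$ samples, and $E=V'-g$ satisfies*
$$\|PE\|_\infty\le\alpha\sqrt\kappa\,\tau,\qquad\max_z(P_zE^2)^{1/2}\le\alpha\tau,\qquad\|E\|_\infty\le\alpha\tau/\sqrt\kappa .$$

The proof is in Appendix A.3.

Start from the constant vector $V_0=H\widehat r$, where $\widehat r$ is the pilot's median-of-means estimate of the reward at one fixed pair. Perform $K=\lceil CH\iota\rceil$ backups with $m=\lfloor cN/(K\iota^2)\rfloor$. The condition $\zeta\le1$ ensures $m\ge C\iota$. The backups use at most $ND/2$ samples with overwhelming probability, and we abort otherwise. Finally, draw $N$ fresh samples per pair and return
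$$\widehat Q(z)=\frac1N\sum_{i\le N}\big(R_i+\gamma V_K(Y_i)\big).$$

### 6.2 Error analysis

Write $\varphi=\|\phi\|_\infty$ and $\rho=\alpha\sqrt\kappa$. Then $\alpha\le C\iota^4\sqrt{H/N}$. By (10) and $\zeta\le1$, we have $\alpha\le1/4$, $\rho\le1/(8H)$ and $H\le N$.

For every pair $z$ and state $y$,
$$Hr(z)-V^\star(y)=H\big[Q^\star(z)-\gamma P_zV^\star-(1-\gamma)V^\star(y)\big].$$
Since $\operatorname{Var}R\le\varphi^2$, it follows that with overwhelming probability
$$\|V_0-V^\star\|_\infty\le\Delta_0:=H(\varphi+\|Q^\star\|_{\rm span}).$$

Let $a_t=\|P(V_t-V^\star)\|_\infty$ and $s_t=\max_z(P_z(V_t-V^\star)^2)^{1/2}$. At step $t$, we have $\|g-V^\star\|_\infty\le\gamma a_t$, and Lemma 4 applies with $\tau=\varphi+s_t$. Thus
$$a_{t+1}\le\gamma a_t+\rho(\varphi+s_t),\qquad s_{t+1}\le a_t+\alpha(\varphi+s_t).$$
The combination $\Psi_t=a_t+4\rho s_t$ satisfies $\Psi_{t+1}\le(1-\frac1{2H})\Psi_t+2\rho\varphi$. Iterating this inequality, and then the one for $s_t$, gives
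$$a_t\le4H\rho\varphi+2e^{-t/(2H)}\Delta_0,\qquad s_t\le C(H\rho+\alpha)\varphi+Ce^{-t/(2H)}\Delta_0 .$$
For $t\ge K-1$, the transient terms are at most $\Delta_0N^{-10}$. Lemma 4 also gives
$$\|V_K-V^\star\|_\infty\le a_{K-1}+\alpha\sqrt N(\varphi+s_{K-1}).$$

The difference $\widehat Q(z)-\widehat Q_{\rm or}(z)$ is $\gamma$ times the average of $(V_K-V^\star)(Y_i)$. By Bernstein's inequality, its magnitude is at most
$$a_K+Cs_K\sqrt{\frac\iota N}+\frac{C\iota}N\|V_K-V^\star\|_\infty\le C\Big(H\rho+\frac{\alpha\iota}{\sqrt N}\Big)\varphi+\frac{\|Q^\star\|_{\rm span}}{N^2}.$$
By (10), the coefficient of $\varphi$ is at most $\zeta$. ∎

## 7 Discussion

The functional $\nu^\star$ measures the fluctuations of a fixed optimal policy. Near-ties impose a separate cost, which depends on the sampling design. With equal sampling, that cost can grow with the number of states even at rank two. With unequal sampling, the leading cost of estimating an optimal value is that of a tabular problem whose number of states equals the rank.

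Three questions remain open. The estimator in Theorem 3 searches for a low-rank kernel and uses a net of size exponential in $d$, and we do not know whether its rate is attainable in polynomial time. Its lower-order term has not been optimized. Finally, the ratio $S/d$ at which (1) becomes attainable lies between $H^{2-o(1)}$ and $H^3$, up to logarithms, and we have not determined the exact exponent.

## Appendix A: Auxiliary lemmas

### A.1 Proof of Lemma 1

Let $(\widehat P,\widehat r)$ be the empirical MDP from $n=\lceil C\iota\sqrt SH^3/\varepsilon\rceil$ samples per pair. Let $\bar V\in[0,H]^S$ be its optimal value. With overwhelming probability,
$$\max_z\|\widehat P_z-P_z\|_1\le e_1:=C\sqrt{S\iota/n},\qquad\|\bar V-V^\star\|_\infty\le e_2:=CH^2\sqrt{\iota/n}.$$
The first bound is Hoeffding's inequality with a union over subsets of states. The second is Hoeffding's inequality at $V^\star$, followed by contraction. Since $\varepsilon\sqrt S\le1$, a large enough constant in $n$ ensures
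$$e_1H\le1,\qquad e_2\le\sqrt H,\qquad2He_1e_2\le\varepsilon.$$
Choose any stochastic $\widetilde P$ of rank at most $d$ whose rows are within $e_1$ of those of $\widehat P$. One exists, namely $P$.

For (a), observe that $V^\star-\bar V$ is the optimal value of $(P,\theta)$. By contraction,
$$\|W-(V^\star-\bar V)\|_\infty\le H\|(\widetilde P-P)(V^\star-\bar V)\|_\infty\le2He_1e_2\le\varepsilon.$$
In particular, $\|W\|_\infty\le e_2+\varepsilon\le2\sqrt H$.

For (b), we write the total variance argument of [AMK13] in terms of a potential. Put $G=H-\bar V\in[0,H]^S$. For $z=(x,a)$, define
$$v(z)=\gamma\widetilde P_zG^2-G(x)^2+9H\le10H^2.$$
The empirical Bellman equation gives $\gamma\widehat P_z\bar V\le\bar V(x)$. Hence $P_zG\ge G(x)-2$, and so $(P_zG)^2\ge G(x)^2-4H$. Also $P_zG^2\le\gamma\widetilde P_zG^2+3H$. Therefore
$$0\le\operatorname{Var}_{P_z}(\bar V)\le v(z)-2H.$$
Since $\operatorname{Var}R\le1$, part (b) follows.

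For (c), let $F=9H^2-G^2$. Then $v(x,a)+\gamma\widetilde P_{x,a}F=F(x)$ for every action $a$. Adding $\pm\lambda v$ to the rewards thus adds $\pm\lambda F$ to the value of every policy. Finally, $0\le\lambda F\le9\varepsilon$. ∎

### A.2 Proof of Lemma 2

The sequence $g_\ell$ is nondecreasing. At level $\ell$, only pairs with $L_z\ge\ell$ change, and these satisfy $2^\ell v(z)\le8/\lambda^2$. By (5),
$$0\le2^\ell(g_\ell-g_{\ell-1})\le4/\lambda .$$

Fix an action $a$, and write $v=v(y,a)$ and $q=(\theta_L+\gamma u)(y,a)$. Put $h_\ell=\min\{g_\ell,q\}$. Then $h_L=q$, and the increments of $h$ are nonnegative and no larger than those of $g$. Moreover,
$$q-h_\ell\le(\theta_L-\theta_\ell)(y,a)\le\sqrt{v2^{-\ell}}.$$
Define $\check g=h_0+\sum_{\ell=1}^J2^\ell(h_\ell-h_{\ell-1})$. Then $\check g\le\widehat g$, and
$$\check g-q=\sum_{\ell=1}^L\big(2^\ell\mathbf 1\{J\ge\ell\}-1\big)(h_\ell-h_{\ell-1}).$$
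Each summand has mean zero, magnitude at most $4/\lambda$, and second moment at most $2v$. The definition of $L_z$ gives $0\le(\theta-\theta_L)(y,a)\le\lambda v/2$. This proves (b).

For (a), choose the action $a$ that attains $g_L$. Then $h_\ell=g_\ell$ for all $\ell$, so $\check g=\widehat g$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$\mathbb Ee^{\eta\widehat g}\le\exp(\eta q+2\eta^2L^2v)\le\exp\big(\eta(q+\lambda v)\big)\le e^{\eta g^+(y;u)}.\qquad∎$$

### A.3 Proof of Lemma 4

Imagine that all the $g_\ell$ are drawn in advance, and condition on them. With overwhelming probability,
$$\|g_\ell-g\|_\infty\le e_\ell:=C\tau\sqrt{\iota/(m2^\ell)}.$$
Hence $\|g_\ell-g_{\ell-1}\|_\infty\le3e_\ell$.

If $q_\ell(y)<1$, then (10) gives $P_z(y)/q_\ell(y)\le\kappa2^\ell\le1$. For any fixed $f$ with $\|f\|_\infty\le1$, Bernstein's inequality therefore yields, with overwhelming probability,
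$$\big|P_z[(I_\ell/q_\ell-1)f]\big|\le C\iota\sqrt{\kappa2^\ell}.\tag{11}$$
Write $E=(g_L-g)+\sum_\ell(I_\ell/q_\ell-1)(g_\ell-g_{\ell-1})$. Since $L\le C\iota$ and $2^{-L}\le2\kappa$, the bound (11) gives $|P_zE|\le C\iota^2\sqrt\kappa\,e_0$.

Next apply (11) with $f=1$, and use $q_\ell\ge2^{-\ell}$. This gives $P_z(I_\ell/q_\ell)^2\le C\iota2^\ell$. By the triangle inequality in the definition of $V'$,
$$(P_zE^2)^{1/2}\le e_0+\sum_\ell3e_\ell\sqrt{C\iota2^\ell}\le C\iota^{3/2}e_0,\qquad\|E\|_\infty\le e_0+\sum_\ell3e_\ell2^\ell\le\frac{Ce_0}{\sqrt\kappa}.$$

Finally, $\sum_yq_\ell(y)\le2S2^{-\ell}$ and $2^\ell\le S$. With overwhelming probability, at most $C\iota S2^{-\ell}$ states are selected at level $\ell$. Each costs at most $2Am2^\ell$ samples, and summing over levels gives the cost bound. ∎
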